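# Hazard Estimation up to the Boundary, and the Pareto Maxima of Log-Concave Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Nelson-Aalen estimator on a partially ordered space, under independent censoring by an arbitrary random set, when the estimator is not stopped before the risk set runs out. For the estimator centred at its compensator and integrated against a nonnegative weight, we find the order of the variance and prove a normal approximation bound with absolute constants. For log-concave densities on $\mathbf R^d$ we prove a Hardy inequality, which implies that a Lindeberg condition on the jumps suffices for asymptotic normality. As an application, the number of Pareto maxima in a sample from any log-concave density is shown to be asymptotically normal if and only if its mean tends to infinity, with the optimal Wasserstein rate. The number of Pareto records in such a sample is always asymptotically normal.

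# 1 Introduction

Ivanoff and Merzbach ([15], [16]) used set-indexed martingales to extend the Nelson-Aalen estimator to failure points in a partially ordered space that are seen only through random windows. Carabarin Aguirre and Ivanoff [9] showed how to choose the windows so that the estimator can be computed from the data, and proved a functional central limit theorem for it in the plane.

That theorem, like earlier planar results such as [20], is confined to a rectangle on which the probability of being at risk is bounded below. On the line, martingale methods remove this restriction. The variance is given by an isometry, Rebolledo's theorem [22] gives normality when the variation stabilizes and the jumps are negligible, and Gill [12] obtained limit theorems up to the last observation.

In higher dimensions these tools are missing. The variance contains an extra integral over incomparable pairs of points. Example 3.2 shows that this integral can dominate, and that the limit can be non-normal although the jumps are negligible. Moreover, the last observation is replaced by a whole Pareto frontier.

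Our first goal is a theory without truncation. Theorem 3.1 gives the order of the variance, and a bound on the distance to normality, in terms of moments of one explicit function of a single observation. The constants do not depend on the space, the distribution, the censoring or the nonnegative weight.

Our second goal is to recover the one-dimensional criterion. We do so for every log-concave density on $\mathbf R^d$ and arbitrary independent censoring (Theorem 4.1). The key is that averaging over the future of a point is then a bounded operation on $L^p$, for every $p>1$ (Theorem 4.2). One consequence has no analogue on the line. When each point is visible with probability bounded below, the estimator of the hazard of the *entire* region at risk is asymptotically normal exactly when the expected number of Pareto maxima tends to infinity (Theorem 5.3).

The same estimates apply to the maxima themselves. Their number is known to be asymptotically normal for the cube ([5], [1], and [6] for the optimal rate with Poisson samples), for polygons and other planar regions ([2], [4]), for the simplex [14], and for densities bounded above and below under a smooth decreasing boundary [18]. These proofs use the particular shape of the frontier. Theorem 5.5 gives a necessary and sufficient condition for all log-concave densities in all dimensions, including correlated normal vectors and uniform distributions on arbitrary convex bodies. We know of no earlier result of this generality.

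Several ideas are borrowed. The role of Hardy's inequality in one-dimensional hazard theory appears in [23] and [11], and Sawyer [24] characterized the weights for which a planar Hardy inequality holds. Our normal approximation uses Chatterjee's form of Stein's method [10] together with second differences, as in [17]. Lemma 4.3 plays the part of the visibility estimates for random polytopes in [3]. The connection between hazards and records in ordered spaces goes back to [13]. For a different approach to censored joint tails, by one-dimensional estimators along directions, see [7].

Our limit theorems for the hazard concern finite-dimensional distributions and are centred at the compensator. We do not consider estimation of the variance.

The model is described in §2. The general bound is proved in §3, log-concave distributions are treated in §4, and §5 contains the applications.

# 2 Framework and Definitions

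## 2.1 The Set-up

Let $T$ be a complete separable metric space with a partial order $\le$ whose graph is a Borel set. As in [9], the past and future of $t$ are $A_t=\{s:s\le t\}$ and $E_t=\{s:s\ge t\}$. We write $s\parallel t$ if $s$ and $t$ are incomparable. A set $U$ is an *upper set* if $E_t\subseteq U$ for all $t\in U$. On $\mathbf R^d$ the order is always coordinatewise.

Let $Y$ have distribution $\mu$ and survival function $S(t)=\mu(E_t)$.

**Assumption 2.1** *The measure $\mu$ has no atoms, and $S>0$ $\mu$-almost everywhere. The window $\xi$ is a random subset of $T$, independent of $Y$, and the relation $t\in\xi$ is jointly measurable. The observations $X_i=(Y_i,\xi_i)$ are independent copies of $(Y,\xi)$.*

This assumption is in force throughout. The hazard measure is $H(dt)=\mu(dt)/S(t)$. Put

$$\pi(t)=P(t\in\xi),\qquad y(t)=S(t)\pi(t),\qquad \delta_i=I_{\{Y_i\in\xi_i\}},\qquad R_i(t)=I_{\{Y_i\in E_t\}}I_{\{t\in\xi_i\}}.$$

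Thus $ER_i=y$ and $E[\delta_ih(Y_i)]=\int hy\,dH$. The martingale of the $i$th observation is given by

$$\int h\,dM_i=\delta_ih(Y_i)-\int hR_i\,dH,$$

which has mean zero. In applications, $\xi$ is one of the $*$-anti-clouds of [9], chosen so that $R_i$ is observable.

For a random variable $F$ with finite positive variance, $d_W(F)$ denotes the Wasserstein ($L^1$) distance between the law of $(F-EF)/\sqrt{\operatorname{Var}F}$ and the standard normal law. We call $F_n$ *asymptotically normal* if these standardized variables converge in law to a standard normal variable. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2.2 The Hardy Operator

**Definition 2.2** *The* Hardy operator *of $\mu$ and its adjoint with respect to $\mu$ are*

$$Qh(t)=\frac1{S(t)}\int_{E_t}h\,d\mu,\qquad Q^*h(x)=\int_{A_x}h\,dH.$$

Norms $\|\cdot\|_p$ refer to $L^p(\mu)$. Note that $\int h\,dM_i$ is the value of $hI_{\xi_i}-Q^*(hI_{\xi_i})$ at $Y_i$. The following identity is a form of the covariance formula of [16] (cf. [9], Proposition 4.10).

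**Lemma 2.3** *If $h\ge0$ and $h,Q^*h\in L^2(\mu)$, then*

$$\|h-Q^*h\|_2^2=\|h\|_2^2+\iint_{s\parallel t}h(s)h(t)\mu(E_s\cap E_t)\,H(ds)H(dt).$$

*In particular, $\|h\|_2\le\|h-Q^*h\|_2$ and $\|h+Q^*h\|_2\le3\|h-Q^*h\|_2$.*

**Proof:** The same double integral over all pairs equals $\|Q^*h\|_2^2$. The diagonal is null, and the pairs with $s\le t$ contribute $\int hQ^*h\,d\mu$, as do those with $t\le s$. Expanding the square gives the identity. For the last claim, write $h+Q^*h=2h-(h-Q^*h)$. □

# 3 Hazard Estimation without Truncation

## 3.1 The Nelson-Aalen Estimator

Let $Z_n=\sum_{i\le n}R_i$. The Nelson-Aalen estimator $\hat H^{(n)}$ puts mass $1/Z_n(Y_i)$ at each $Y_i$ with $\delta_i=1$. Its compensator is the restriction of $H$ to the region at risk. For a weight $w$, the estimation error is therefore

$$W_n(w)=\int w\,d\hat H^{(n)}-\int wI_{\{Z_n>0\}}\,dH,\qquad \sigma_n^2=\operatorname{Var}W_n(w).$$

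For $w\ge0$, define

$$r=\frac1{1+ny},\qquad g=wr,\qquad a=\delta_1g(Y_1)+\int gR_1\,dH,$$

$$\Lambda_k=nEa^k,\qquad L_k=n\int g^k\pi\,d\mu.$$

Here $g(t)$ is the typical size of a jump at $t$. The variable $a$ adds to an observation's own jump the effect it has by being at risk elsewhere.

**Theorem 3.1** *There is an absolute constant $C$ such that, whenever $w\ge0$ and $0<\Lambda_2<\infty$, we have $EW_n(w)=0$,*

$$\max(L_2,\Lambda_2/9)\le\sigma_n^2\le C\Lambda_2\qquad\text{and}\qquad d_W(W_n(w))\le C\frac{\sqrt{\Lambda_4}}{\Lambda_2}.$$

If $w=I_A$ for a fixed set of positive measure on which $y$ is bounded below, as in [9], the last bound is $O(n^{-1/2})$. In general, $\Lambda_k$ cannot be replaced by $L_k$.

**Example 3.2** Let $T=\mathbf R^2$, with no censoring. Spread mass $1-1/n$ uniformly on the segment $A=\{(u,-u):|u|\le1\}$, and mass $1/n$ uniformly on $[1,2]^2$. Take $w=I_A$. Then $g=1/2$ on $A$ and $L_2=(n-1)/4$, so the jumps are negligible. However, if $k$ observations fall in the square, then

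$$W_n(w)=\frac{n-k}{1+k}-(n-1)I_{\{k>0\}}.$$

Since $k$ is asymptotically Poisson with mean one, $\sigma_n^2\asymp n^2$ and the limit law is discrete. □

## 3.2 Normal Approximation

It will be useful to treat two statistics together. For a finite collection $\eta$ of observations, let $Z_\eta=\sum_{l\in\eta}R_l$ and

$$F(\eta)=\sum_{l\in\eta}\delta_lw(Y_l)\,\psi\big(Z_{\eta\setminus l}(Y_l)\big)-\kappa\int wI_{\{Z_\eta>0\}}\,dH.$$

The choice $\psi(z)=1/(1+z)$, $\kappa=1$ gives $W_n(w)$. The choice $\psi(z)=I_{\{z=0\}}$, $\kappa=0$ counts the maximal points when $w=1$ and $\xi=T$.

**Proposition 3.3** *Let $w\ge0$ and $\Lambda_2<\infty$. For either choice, $F=F(X_1,\dots,X_n)$ has variance $\sigma^2\le C\Lambda_2$, and if $\sigma>0$ then*

$$d_W(F)\le C\left(\frac{\sqrt{\Lambda_4}}{\sigma^2}+\frac{\Lambda_3}{\sigma^3}\right),$$

*where $C$ is an absolute constant.*

**Proof:** Take four independent copies $X,X',X'',X'''$ of the sample. We label the $4n$ observations by $u,v,l$. Four of them occupy each *position* $j\le n$. Let

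$$X^{[j]}=(X_1',\dots,X_j',X_{j+1},\dots,X_n),\qquad 0\le j\le n.$$

Call $\eta$ *admissible* if it is obtained from some $X^{[j]}$ by deleting or replacing the observations in at most two positions.

Let $Z^{(1)}$, $Z^{(2)}$ and $Z^{(3)}$ count those at risk among $\{X_j':j\le n/2\}$, among $\{X_j:j>n/2\}$ and among all $4n$ observations, respectively. Set

$$V=1+\frac1{r(1+Z^{(1)})}+\frac1{r(1+Z^{(2)})}+rZ^{(3)}.$$

If $Z$ is binomial $(m,y)$ and $q$ is a positive integer, then $EZ^q\le C_q(1+my)^q$ and

$$E(1+Z)^{-q}\le E\frac{q!}{(Z+1)\cdots(Z+q)}\le\frac{q!}{((m+1)y)^q}.$$

Also $E(1+Z)^{-q}\le1$. Hence, for every $t$,

$$E[V(t)^q\mid\text{any fixed set of at most five observations}]\le C_q.\tag{1}$$

*Step 1: differences.* Write $D_uF(\eta)=F(\eta\cup u)-F(\eta)$, and let $\psi',\psi''$ be the forward differences of $\psi$. For distinct $u,v\notin\eta$,

$$D_uF=\delta_u[w\psi(Z_\eta)](Y_u)+\sum_{l\in\eta}\delta_l[wR_u\psi'(Z_{\eta\setminus l})](Y_l)-\kappa\int wR_uI_{\{Z_\eta=0\}}dH,\tag{2}$$

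$$\begin{aligned}D_uD_vF={}&\delta_u[wR_v\psi'(Z_\eta)](Y_u)+\delta_v[wR_u\psi'(Z_\eta)](Y_v)\\&+\sum_{l\in\eta}\delta_l[wR_uR_v\psi''(Z_{\eta\setminus l})](Y_l)+\kappa\int wR_uR_vI_{\{Z_\eta=0\}}dH.\end{aligned}\tag{3}$$

The functions $|\psi|,|\psi'|,|\psi''|$ are bounded by $(1+z)^{-1}$, $(1+z)^{-2}$ and $2(1+z)^{-3}$. If $\eta$ is admissible, every count $z$ in (2) and (3) is at least $\min(Z^{(1)},Z^{(2)})-3$, so $(1+z)^{-1}\le4rV$. It follows that

$$|D_uF(\eta)|\le C\alpha_u,\qquad|D_uD_vF(\eta)|\le C\beta_{uv},\tag{4}$$

where, with sums now ranging over all $4n$ observations,

$$\alpha_u=\delta_u[gV^4](Y_u)+\sum_{l\ne u}\delta_l[grV^4R_u](Y_l)+\int gV^4R_u\,dH,$$

$$\begin{aligned}\beta_{uv}={}&\delta_u[grV^2R_v](Y_u)+\delta_v[grV^2R_u](Y_v)\\&+\sum_{l\ne u,v}\delta_l[gr^2V^3R_uR_v](Y_l)+\int grV^2R_uR_v\,dH.\end{aligned}$$

The array $\beta$ is symmetric. Since $r\sum_vR_v\le V$ and $V\ge1$,

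$$\sum_{v\ne u}\beta_{uv}\le2\alpha_u.\tag{5}$$

*Step 2: moments.* We claim that

$$E\alpha_u^k\le C\,Ea^k,\qquad k=2,3,4.\tag{6}$$

Each term in the expansion of $\alpha_u^k$ involves at most five observations, apart from its factors $V$. Conditioning on them and using Hölder's inequality and (1), we may replace $V$ by 1 at the cost of a constant. The first and last parts of $\alpha_u$ then add up to a copy of $a$.

The middle part becomes $\sum_{l\neq u}\zeta_l$, where the variables $\zeta_l=\delta_l[grR_u](Y_l)$ are nonnegative and independent given $X_u$. Because $nyr\le1$,

$$\sum_lE[\zeta_l\mid X_u]\le4\int gR_u\,dH,\qquad\sum_lE\zeta_l^k\le4n\int g^kr^ky^2\,dH\le4E[\delta_1g(Y_1)^k].$$

Rosenthal's inequality for nonnegative summands, applied conditionally on $X_u$, gives (6).

*Step 3: Stein's method.* Let $\Delta_jF$ be the value of $F$ minus its value after $X_j$ is replaced by $X_j'$. Telescoping $F(X)-F(X')$ and exchanging $X_j$ with $X_j'$ gives, as in [10],

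$$\operatorname{Cov}(G,F)=\frac12\sum_jE\big[\Delta_jG(X)\,\Delta_jF(X^{[j-1]})\big]$$

for square integrable $G=G(X)$. Thus $\Theta=\frac12\sum_j\Delta_jF(X)\Delta_jF(X^{[j-1]})$ has mean $\sigma^2$.

Let $\tilde F=(F-EF)/\sigma$. Stein's bound states that $d_W(F)\le\sup|E[\tilde F\varphi(\tilde F)-\varphi'(\tilde F)]|$, the supremum being over $\varphi$ with $|\varphi'|\le1$ and $|\varphi''|\le2$. Taking $G=\varphi(\tilde F)$, and using Taylor's formula and Hölder's inequality, we obtain

$$d_W(F)\le\frac{\sqrt{\operatorname{Var}\Theta}}{\sigma^2}+\frac1{2\sigma^3}\sum_jE|\Delta_jF(X)|^3.$$

By (4) and (6), the last sum is at most $C\Lambda_3$. In the same way, the Efron-Stein inequality gives $\sigma^2\le C\Lambda_2$.

Let $\bar\alpha_j$ and $\bar\beta_{jk}$ be the sums of $\alpha_u$ and $\beta_{uv}$ over $u$ in position $j$ and $v$ in position $k\neq j$. By (4), replacing $(X_k,X_k')$ by $(X_k'',X_k''')$ changes $\Theta$ by at most $C(\bar\alpha_k^2+\sum_{j\ne k}\bar\beta_{jk}\bar\alpha_j)$. The Cauchy-Schwarz inequality and (5) give

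$$\sum_k\Big(\sum_{j\ne k}\bar\beta_{jk}\bar\alpha_j\Big)^2\le2\sum_{j\ne k}\bar\beta_{jk}\bar\alpha_k\bar\alpha_j^2\le2\sum_{j\ne k}\bar\beta_{jk}(\bar\alpha_k^3+\bar\alpha_j^3)\le8\sum_j\bar\alpha_j^4.$$

The Efron-Stein inequality and (6) now yield $\operatorname{Var}\Theta\le C\Lambda_4$. □

**Proof of Theorem 3.1:** Since $I_{\{Z_n>0\}}=\sum_iR_i/(1+Z_n-R_i)$,

$$W_n(w)=\sum_{i=1}^n\int\frac{w}{1+\sum_{j\ne i}R_j}\,dM_i.$$

The $i$th term has mean zero given the other observations. Therefore $EW_n(w)=0$ and

$$E[W_n(w)\mid X_i]=\int wb_n\,dM_i,\qquad b_n=E\frac1{1+Z_{n-1}}=\frac{1-(1-y)^n}{ny},\tag{7}$$

with $b_n=1$ where $y=0$. Note that $r\le b_n\le2r$.

Projection onto sums of functions of single observations gives $\sigma_n^2\ge nE(\int wb_n\,dM_1)^2$. Apply Lemma 2.3 to $h=wb_nI_\xi$, conditionally on $\xi$. Its two inequalities give $\sigma_n^2\ge L_2$ and $9\sigma_n^2\ge\Lambda_2$. The remaining claims follow from Proposition 3.3 and $\Lambda_3\le\sqrt{\Lambda_2\Lambda_4}$. □

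# 4 A Central Limit Theorem for Log-Concave Distributions

From now on $T=\mathbf R^d$ and $\mu$ has a log-concave density $f$, which we take to be upper semicontinuous. Then $S$ is continuous, and is positive on the interior of the support. In this section, constants depend only on $d$ and on the exponent under consideration.

The following is our main result on hazard estimation. It places no restriction on the censoring beyond Assumption 2.1.

**Theorem 4.1** *Let $\mu$ have a log-concave density on $\mathbf R^d$, let $w\ge0$, and suppose that $0<L_2<\infty$. Then*

$$L_2\le\sigma_n^2\le C_dL_2\qquad\text{and}\qquad d_W(W_n(w))\le C_d\frac{\sqrt{L_4}}{L_2}.$$

*Let $\mu$, $w$ and the law of $\xi$ vary with $n$, with $d$ fixed. Then $W_n(w)$ is asymptotically normal provided that, for every $\epsilon>0$,*

$$\frac n{L_2}\int g^2I_{\{g>\epsilon\sqrt{L_2}\}}\pi\,d\mu\to0.\tag{8}$$

It rests on the next inequality.

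**Theorem 4.2** *For every log-concave density on $\mathbf R^d$ and every $1<p<\infty$,*

$$\|Qh\|_p\le C_{d,p}\|h\|_p\qquad\text{and}\qquad\|Q^*h\|_p\le C_{d,p}\|h\|_p.$$

We will use some standard facts. Marginals of a log-concave density are log-concave, and so is $S$ [21]. A real variable $Z$ with a log-concave density and standard deviation $\omega$ satisfies ([19], §5)

$$\text{its density is at most }1/\omega,\qquad P(|Z-EZ|>v\omega)\le e^{1-v}\quad(v\ge0).\tag{9}$$

When $S(t)>0$, write $\mu_t=\mu(\cdot\mid E_t)$. This law is log-concave. Let $e(t)$ and $\omega(t)$ be the vectors of its marginal means and standard deviations.

Three lemmas are needed. The first bounds the union of all small futures that contain a given point.

**Lemma 4.3** *For $0<S(x)\le s$, let $U(x,s)=\bigcup\{E_t:t\le x,\ S(t)\le s\}$. Then*

$$\mu(U(x,s))\le Cs\ell^{2d},\qquad\text{where }\ell=1+\log(s/S(x)).$$

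**Proof:** Suppose that $t\le z$ and $0<S(t)\le\lambda S(z)$, so that $\mu_z\le\lambda\mu_t$. By (9), the $j$th marginal of $\mu_z$ has density at most $\lambda/\omega_j(t)$. It also gives mass at most $\lambda e^{1-v}$ to the points farther than $v\omega_j(t)$ from $e_j(t)$. Hence

$$\omega_j(t)\le C\lambda\,\omega_j(z),\qquad\omega_j(z)+|e_j(z)-e_j(t)|\le C(1+\log\lambda)\,\omega_j(t).\tag{10}$$

Now let $t\le x$ with $S(t)\le s$, and put $t^\pm=t\pm\omega(t)/(2d)$. By (9), $S(t^+)\ge S(t)/2$. Log-concavity then gives

$$S(t^-)\le S(t)^2/S(t^+)\le2S(t).$$

By (10) for the pair $(t^-,t)$, we have $t-t^-\ge c_0\,\omega(t^-)$ for a constant $c_0$. Let $b_j(t)$ be the largest integer power of 2 not exceeding $c_0\omega_j(t^-)$. By (10) for the pair $(t^-,x)$, with $\lambda=2s/S(x)$, the vector $b(t)$ takes at most $(C\ell)^d$ values.

Fix one value $b$, and tile $\mathbf R^d$ by the boxes

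$$D_k=e(x)+\prod_j[k_jb_j,(k_j+1)b_j),\qquad k\in\mathbf Z^d.$$

If $D_k$ meets $E_t$ for some $t$ as above with $b(t)=b$, then $D_k\subseteq E_{t^-}$. We have $\omega_j(t^-)\asymp b_j$ and, by (10), $|e_j(t^-)-e_j(x)|\le C\ell b_j$. So (9), applied to $\mu_{t^-}$, gives

$$\mu(D_k)\le2s\min\{1,\exp(C\ell-c|k|_\infty)\}.$$

The sum of these bounds over $k$ is at most $Cs\ell^d$. Summing over $b$ completes the proof. □

For $f(t)>0$, define

$$B(t)=\frac{\sup_{E_t}f}{f(t)}.$$

The second lemma shows that $B$ is seldom large in any upper set.

**Lemma 4.4** *For every upper set $U$, $\int_U\sqrt B\,d\mu\le3^d\mu(U)$.*

**Proof:** Assume first that $\log f$ is strictly concave where it is finite. Let $t\in U$ with $f(t)>0$, let $z$ maximize $f$ on $E_t$, and let $J=\{j:z_j=t_j\}$. Then $z_{J^c}$ is a local maximizer of $f(t_J,\cdot)$. It is therefore the unique global maximizer, which we denote by $\zeta_J(t_J)$.

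Since $(t+z)/2\in U$ and $\sqrt{f(t)f(z)}\le f((t+z)/2)$,

$$I_U(t)\sqrt{B(t)}f(t)\le\sum_{J\subseteq\{1,\dots,d\}}(I_Uf)\Big(t_J,\frac{t_{J^c}+\zeta_J(t_J)}2\Big).$$

Integrating first over $t_{J^c}$, the term indexed by $J$ contributes $2^{d-|J|}\mu(U)$. These contributions add up to $3^d\mu(U)$.

In general, apply the result to $f(t)e^{-\epsilon|t|^2}$ and let $\epsilon\downarrow0$, using monotone convergence. □

**Lemma 4.5** *If $f(t)>0$, $S(t)>0$ and $0<\alpha<1$, then*

$$\mu_t\{x:S(x)<\alpha^{d+2}S(t)\}\le\alpha\,(d+2^d+\log B(t)).$$

**Proof:** Translate so that $t=0$. Let $\phi$ be the density of $\mu_0$, with maximum $\bar\phi=\phi(z^*)$, and let $D=\{\phi\ge\alpha^2\bar\phi\}$. If $x\in(1-\alpha)D$, then

$$\frac{S(x)}{S(0)}=\alpha^d\int_{E_0}\phi(x+\alpha z)\,dz\ge\alpha^d\phi\Big(\frac x{1-\alpha}\Big)^{1-\alpha}\int\phi^\alpha\ge\alpha^{d+2},$$

because $\int\phi^\alpha\ge\bar\phi^{\alpha-1}$. It remains to bound the mass of $(1-\alpha)D$ from below. First,

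$$\m u_0(D^c)\le\alpha\int\sqrt{\phi\bar\phi}\le\alpha\int\phi\Big(\frac{z+z^*}2\Big)dz=2^d\alpha.$$

Second,

$$\mu_0((1-\alpha)D)\ge(1-\alpha)^d\int_D\phi^{1-\alpha}\phi(0)^\alpha\ge(1-\alpha)^dB(0)^{-\alpha}\mu_0(D).$$

The right side is at least $1-\alpha(d+\log B(0)+2^d)$. □

**Proof of Theorem 4.2:** By duality it suffices to treat $Q$, and we may take $h\ge0$. Put $\gamma=1/(2d+4)$, $\nu=\gamma(p-1)$ and $\tilde B=1+\log B$. Lemma 4.5 gives

$$\mu_t\{x:(S(t)/S(x))^\gamma>v\}\le C\tilde B(t)v^{-2},\qquad v>1.$$

Hence $Q(S^{-\gamma})\le C\tilde BS^{-\gamma}$. By Hölder's inequality,

$$(Qh)^p\le Q(h^pS^\nu)\,(QS^{-\gamma})^{p-1}\le C\tilde B^{p-1}S^{-\nu}Q(h^pS^\nu).$$

Integrating and using Fubini's theorem,

$$\|Qh\|_p^p\le C\int h(x)^pS(x)^\nu\left(\int_{A_x}\tilde B^{p-1}S^{-1-\nu}\,d\mu\right)\mu(dx).$$

Split $A_x$ into the sets on which $e^{k-1}S(x)\le S<e^kS(x)$, for $k\ge1$. The $k$th of these lies in the upper set $U_k=U(x,e^kS(x))$. Since $\tilde B^{p-1}\le C\sqrt B$, Lemmas 4.4 and 4.3 give

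$$\int_{U_k}\tilde B^{p-1}d\mu\le C\mu(U_k)\le Ce^kS(x)(1+k)^{2d}.$$

The inner integral is therefore at most $CS(x)^{-\nu}\sum_ke^{-\nu k}(1+k)^{2d}$, and the series converges. □

**Proof of Theorem 4.1:** Given $\xi_1$, the variable $a$ is the value of $gI_{\xi_1}+Q^*(gI_{\xi_1})$ at $Y_1$. Apply Theorem 4.2 and then average over $\xi_1$. This gives

$$L_k\le\Lambda_k\le C_dL_k,\qquad k=2,3,4,\tag{11}$$

so the two bounds follow from Theorem 3.1.

If (8) holds, it holds with $\epsilon$ replaced by some sequence $\epsilon_n\downarrow0$. Let $w'=wI_{\{g\le\epsilon_n\sqrt{L_2}\}}$. By the variance bound, $W_n(w-w')$ has variance $o(\sigma_n^2)$. By the Wasserstein bound, $d_W(W_n(w'))=O(\epsilon_n)$. Since $W_n$ is linear in the weight, the result follows. □

**Remark 4.6** Our statistics depend on the space only through its order. All the results therefore extend to laws obtained from log-concave ones by continuous, strictly increasing transformations of the coordinates. In addition, Theorem 4.2 persists, with different constants, if $f$ is multiplied by a function bounded away from zero and infinity. So do Theorems 4.1, 5.1 and 5.3, whose proofs use only that inequality and the continuity of $S$. This covers the FGM copulas of [9] with $|\theta|<1$.

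# 5 Applications

In this section the log-concave distribution $\mu$ and the law of $\xi$ are fixed.

## 5.1 Weighted Hazards on the Whole Space

We first show that the usual one-dimensional integrability condition gives the root-$n$ expansion in every dimension. Ratios with denominator $y$ are taken to be zero where $y=0$.

**Theorem 5.1** *Let $\mu$ have a log-concave density, and let $w$ be a real function with $\int w^2y^{-1}dH<\infty$. Then*

$$\sqrt n\,W_n(w)-\frac1{\sqrt n}\sum_{i=1}^n\int\frac wy\,dM_i\longrightarrow0\quad\text{in }L^2.$$

*In particular, for finitely many such weights the variables $\sqrt n\,W_n(w)$ have a joint Gaussian limit.*

**Proof:** Both terms are linear in $w$. By Theorems 4.1 and 4.2, applied to the positive and negative parts of $w$, their second moments are at most $C\int w^2y^{-1}dH$. We may therefore assume that $w$ is bounded and nonnegative, and vanishes outside $\{y\ge\epsilon\}$ for some $\epsilon>0$.

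On this set $H$ is finite and $nb_n\to1/y$ uniformly. By (7), it remains to show that $W_n(w)-\sum_iE[W_n(w)\mid X_i]$ has variance $o(1/n)$. The Hoeffding decomposition bounds this variance by $n^2E(\Delta_1\Delta_2W_n(w))^2$. On $\{y\ge\epsilon\}$ we have $g,r=O(1/n)$, so (1) and Minkowski's inequality give $E\beta_{uv}^2=O(n^{-4})$. By (4), the variance is $O(n^{-2})$. □

For $w\ge0$ the condition is also necessary for $n\sigma_n^2$ to stay bounded, since $n\sigma_n^2\ge nL_2\uparrow\int w^2y^{-1}dH$.

## 5.2 The Total Hazard

A sample point is a *Pareto maximum* if no other sample point lies in its future. Let $N_n$ be the number of maxima among $Y_1,\dots,Y_n$, and put

$$m_n=EN_n=n\int(1-S)^{n-1}d\mu,\qquad K(s)=\mu\{S\le s\}.$$

**Lemma 5.2** *For $k=2,3,4$, with constants depending only on $d$,*

$$m_n\asymp nK(1/n)\asymp n\int(1+nS)^{-k}d\mu.$$

**Proof:** Let $U=\{S\le1/n\}$. Each of the three quantities lies between $cn\mu(U)$ and $Cn\int(1+nS)^{-2}d\mu$. If $S(t)>1/n$, continuity provides $t'\ge t$ with $S(t')=1/n$, and then $E_{t'}\subseteq E_t\cap U$. Hence $QI_U\ge(1+nS)^{-1}$ almost everywhere. Theorem 4.2 gives $\int(1+nS)^{-2}d\mu\le C\mu(U)$. □

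**Theorem 5.3** *Let $\mu$ have a log-concave density, suppose that $\pi\ge\epsilon>0$, and let*

$$W_n=\hat H^{(n)}(\mathbf R^d)-H\{Z_n>0\}.$$

*Then $\operatorname{Var}W_n\asymp m_n$ and $d_W(W_n)\le C/\sqrt{m_n}$, with constants depending only on $d$ and $\epsilon$. Moreover, $W_n$ is asymptotically normal if and only if $m_n\to\infty$.*

**Proof:** For $w=1$, Lemma 5.2 gives $L_2\asymp L_4\asymp m_n$. Theorem 4.1 then yields everything except necessity.

Suppose that $W_n$ is asymptotically normal, and work along a subsequence on which $m_n$ is bounded. Let $U=\{S\le1/n\}$. Then $n\mu(U)\asymp1$, and the variances of $W_n$ and $W_{n-1}$ are bounded. Let $\Gamma_n$ have the conditional law of $H(A_Y\cap U\cap\xi)$ given $Y\in U$.

Since $U$ is an upper set, $H(A_Y\cap U)$ vanishes unless $Y\in U$. Keeping only totally ordered $k$-tuples and using $\int_{E_t}S\,dH=S(t)$ repeatedly, we find

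$$E\,H(A_Y\cap U)^k\ge k!\int_{t_1\in U,\ t_1\le\dots\le t_k}S(t_k)\,H(dt_1)\cdots H(dt_k)=k!\,\mu(U).$$

Jensen's inequality in $\xi$ gives $E\Gamma_n^k\ge\epsilon^kk!$. Theorem 4.2 gives $E\Gamma_n^k\le C_k$. Along a further subsequence, $\Gamma_n$ therefore converges in law to a variable $\Gamma$ with $E\Gamma^k\ge\epsilon^kk!$ for all $k$.

The probability that $Y_1,\dots,Y_{n-1}$ all avoid $U$ is bounded below. By Chebyshev's inequality, it remains bounded below if we also require $W_{n-1}\le b$, for a large constant $b$. On this event $Z_{n-1}=0$ on $U$, so (2) and $\psi'\le0$ give

$$W_n\le b+1-H(A_{Y_n}\cap U\cap\xi_n).$$

Any of the $n$ observations can be the only one in $U$. Thus, for $v>0$,

$$P(W_n\le-v)\ge c\,n\mu(U)\,P(\Gamma_n>v+b+1).$$

Asymptotic normality now implies $P(\Gamma>v+b+1)\le Ce^{-cv^2}$. Hence $E\Gamma^k\le(Ck)^{k/2}$, which contradicts the lower bound for large $k$. □

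**Example 5.4** If $d=1$, then $m_n=1$ and $W_n$ is not asymptotically normal. If $d\ge2$ and $\mu$ is a nonsingular normal law, then $m_n\to\infty$. To see this, take $k$ pairwise non-proportional linear forms with positive coefficients. Each is maximized over the sample at a Pareto maximum. Any two of the forms are tail independent [25], so the $k$ maximizers are distinct with probability tending to one. □

## 5.3 Pareto Maxima and Records

Call $Y_i$ a *Pareto record* if none of $Y_1,\dots,Y_{i-1}$ lies in its future. Let $N_n^*$ be the number of records among $Y_1,\dots,Y_n$. Without censoring, $\hat H^{(n)}(\mathbf R^d)$ is the conditional expectation of $N_n^*$ given the unordered sample. In this subsection, constants may depend on $\mu$.

**Theorem 5.5** *Let $\mu$ have a log-concave density on $\mathbf R^d$. There are constants $c,C>0$, depending on $\mu$, with the following properties.*

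1. *For all $n$, $\operatorname{Var}N_n\le Cm_n$. Whenever $m_n\ge C$,*
$$\operatorname{Var}N_n\ge c\,m_n\qquad\text{and}\qquad\frac c{\sqrt{m_n}}\le d_W(N_n)\le\frac C{\sqrt{m_n}}.$$
2. *$N_n$ is asymptotically normal if and only if $m_n\to\infty$.*
3. *$N_n^*$ is always asymptotically normal. For large $n$, $\operatorname{Var}N_n^*\asymp EN_n^*$ and $d_W(N_n^*)\asymp(EN_n^*)^{-1/2}$.*

The remaining difficulty is the lower bound on the variance. A sample from many mutually incomparable chains has many maxima, but their number is almost constant. Two lemmas will exclude such behaviour.

**Lemma 5.6** *For all sufficiently small $s>0$, $\mu\{s<S\le es\}\ge cK(s)$.*

**Proof:** Place the origin in the interior of the support. Choose $u_0>0$ so that, for all small $s$, we have $S>es$ on the ball of radius $u_0$. For a unit vector $\theta$, put $\rho(u)=u^{d-1}f(u\theta)$.

A log-concave density satisfies $f(t)\le Ce^{-c|t|}$. So if $u'\le u$ and $f(u\theta)>0$,

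$$\frac{f(u\theta)}{f(u'\theta)}\le\Big(\frac{f(u\theta)}{f(0)}\Big)^{1-u'/u}\le Ce^{-c(u-u')}.$$

Consequently, uniformly in $\theta$,

$$\rho(u)\le C\rho(u'),\qquad u_0\le u'\le u.\tag{12}$$

Suppose that the ray in direction $\theta$ meets $\{S\le s\}$. Then it crosses $\{s<S\le es\}$ in an interval $J$ of length $\ell>0$. Let $t=u\theta$ satisfy $0<S(t)\le s$, $f(t)>0$ and $B(t)\le B_0:=4\cdot9^d$. Then $u\ge\ell$. For $v>0$ and $z=t+v\theta$, log-concavity of $S$ and of $f$ gives

$$e^{-v/(2\ell)}S(t)\ge S\Big(\frac{t+z}2\Big)=2^{-d}\int_{E_t}f\Big(\frac{x+z}2\Big)dx\ge2^{-d}S(t)\sqrt{\frac{f(z)}{B_0f(t)}}.$$

Thus $f(z)\le Cf(t)e^{-v/\ell}$, and by (12),

$$\int_u^\infty\rho\le C\rho(u)\int_0^\infty(1+v/\ell)^{d-1}e^{-v/\ell}dv\le C\ell\rho(u)\le C\int_J\rho.$$

Let $u$ decrease to the infimum of the values allowed above, and integrate over $\theta$. We obtain

$$\mu\{S\le s,\ B\le B_0\}\le C\mu\{s<S\le es\}.$$

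By Lemma 4.4 and Markov's inequality, the left side is at least $K(s)/2$. □

Let $\chi(t)$ be the probability that two independent points with law $\mu_t$ are incomparable. The next lemma says that a future which is nearly a chain overlaps every future of at least the same mass.

**Lemma 5.7** *There is $\epsilon>0$, depending only on $d$, such that if $\chi(t)\le\epsilon^2$ and $S(t')\ge S(t)>0$, then $\mu(E_t\cap E_{t'})\ge S(t)/5$.*

**Proof:** We use Borell's inequality [8]. Let a log-concave probability measure give mass $\vartheta>0$ to a centrally symmetric convex set $D$, and let $D_\lambda$ be the dilate of $D$ about its centre by a factor $\lambda\ge1$. Then the complement of $D_\lambda$ has mass at most $\vartheta((1-\vartheta)/\vartheta)^{(\lambda+1)/2}$.

Let $q_i$ and $q_i'$ be the quantiles of order $3/4$ and $1-\epsilon$ of the $i$th marginal of $\mu_t$. Put $G_i=\{x:x_i\ge q_i\}$. Every point of $G_i\setminus G_j$ is incomparable with every point of $G_j\setminus G_i$. These two sets have the same $\mu_t$-mass, which is therefore at most $\epsilon$. For small $\epsilon$, the box $D=[q,q']\subseteq E_t$ thus satisfies

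$$1/5\le1/4-2d\epsilon\le\mu_t(D)\le1/4.$$

If $t'\le q$, then $D\subseteq E_t\cap E_{t'}$ and we are done.

Otherwise $E_{t'}\subseteq G_j$ for some $j$. Then $\mu(G_j)\ge S(t)$, while $\mu(G_j\cap E_t)=S(t)/4$. By continuity, there is $t''\le t$ such that the convex set $G=G_j\cap E_{t''}$ has mass $\frac32\mu(D)$.

By (9), $q_i-t_i\ge\frac34\omega_i(t)$ and $q_i'-q_i\le C\omega_i(t)\log(1/\epsilon)$. Hence $D_\lambda\subseteq E_t$ for $\lambda=1+c/\log(1/\epsilon)$, where the constants are absolute. Borell's inequality for $\mu(\cdot\mid G)$, with $\vartheta=2/3$, gives

$$\mu\big((G\cap D_\lambda)\setminus D\big)\ge\tfrac13\big(1-2^{-(\lambda-1)/2}\big)\mu(G)\ge\frac{c\,S(t)}{\log(1/\epsilon)}.$$

But this set lies in $(G_j\cap E_t)\setminus D$, which has mass at most $2d\epsilon S(t)$. For small $\epsilon$ this is a contradiction. □

**Proof of Theorem 5.5:** Take $w=1$ and $\xi=T$. By (11) and Lemma 5.2, $\Lambda_k\le Cm_n$ for $k=2,3,4$. Proposition 3.3 gives $\operatorname{Var}N_n\le Cm_n$.

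Now suppose that $m_n$, and hence $n$, is large, and put $s=1/n$. By Lemma 5.6, both of the sets

$$T_1=\{s/e<S\le s\},\qquad T_2=\{s<S\le es\}$$

have mass at least $cK(s)$.

Suppose that $\chi(t)\le\epsilon^2$ for some $t\in T_1$. Lemma 5.7 then gives $QI_{E_t}\ge1/(5e^2)$ on $T_2$. By Theorem 4.2, $\mu(T_2)\le Cs$, and so $m_n\le C$. Since $m_n$ is large, we conclude that $\chi>\epsilon^2$ throughout $T_1$.

Define

$$\Phi(x,x')=n\,\mu\big(A_x\cap A_{x'}\cap\{S\le s\}\big).$$

By Fubini's theorem,

$$\iint_{x\parallel x'}\Phi\,d\mu\,d\mu=n\int_{\{S\le s\}}S^2\chi\,d\mu\ge c\,sK(s).$$

If $\Phi(x,x')>0$, then $S(x)\le s$ and $x'\in U(x,s)$. Iterating Lemma 5.6 gives $K(e^{-k}s)\le(1+c)^{-k}K(s)$. Together with Lemma 4.3, this yields

$$(\mu\otimes\mu)\{\Phi>0\}\le Cs\int_{\{S\le s\}}\big(1+\log(s/S)\big)^{2d}d\mu\le C\,sK(s).$$

By the Cauchy-Schwarz inequality,

$$\iint_{x\parallel x'}\Phi^2\,d\mu\,d\mu\ge c\,sK(s).\tag{13}$$

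We compare this integral with the second term of the Hoeffding decomposition of $N_n$. Let $G(x,x')=E[N_n\mid Y_1=x,Y_2=x']$ and

$$\Psi(x,x',z,z')=G(x,x')-G(z,x')-G(x,z')+G(z,z').$$

The doubly centred version of $G$ has second moment $\frac14\int\Psi^2d\mu^{\otimes4}$. Therefore

$$\operatorname{Var}N_n\ge\frac14\binom n2\int\Psi^2\,d\mu^{\otimes4}.$$

Fix $s_1>0$ with $\mu\{S\ge s_1\}>0$. Restrict the integral to $x\parallel x'$ and $S(z),S(z')\ge s_1$, and let $\eta=\{Y_3,\dots,Y_n\}$. Except on an event of probability at most $2(1-s_1)^{n-2}$, both $z$ and $z'$ lie below points of $\eta$. Adding them then has no effect on the number of maxima. So $\Psi$ differs from $E[D_xD_{x'}F(\eta)]$ by at most $Cn(1-s_1)^{n-2}$, where $F$ counts maxima.

Since $x\parallel x'$, formula (3) identifies $D_xD_{x'}F(\eta)$ as the number of maxima of $\eta$ in $A_x\cap A_{x'}$. Its mean is

$$(n-2)\int_{A_x\cap A_{x'}}(1-S)^{n-3}d\mu\ge c\,\Phi(x,x').$$

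It follows from (13) and Lemma 5.2 that

$$\operatorname{Var}N_n\ge c\,n^2sK(s)-o(1)\ge c\,m_n.$$

Proposition 3.3 now gives $d_W(N_n)\le C/\sqrt{m_n}$. The standardized $N_n$ is supported on a lattice of span $(\operatorname{Var}N_n)^{-1/2}$. Taking the distance to this lattice as a test function gives $d_W(N_n)\ge c/\sqrt{m_n}$. This proves part 1.

Sufficiency in part 2 follows. If $m_n$ is bounded along a subsequence, so is $\operatorname{Var}N_n$, and integer-valued variables with bounded variances cannot be asymptotically normal.

For part 3, attach independent uniform marks $U_i$ to the $Y_i$, and list the sample in order of decreasing marks. The records of this list are the Pareto maxima of the points $(Y_i,U_i)$, which have a log-concave density on $\mathbf R^{d+1}$. Since $EN_n^*=\sum_{k\le n}m_k/k\ge\log n$, part 1 applies in dimension $d+1$. □
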